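\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\musc}{\mu_{\mathrm{sc}}}
\newcommand{\Fsc}{F_{\mathrm{sc}}}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the semicircle law for the normalized Laplacian
of $G(n,p)$ with $np(1-p)\to\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Chen and Zhu proved that the normalized Laplacian of the
Erd\H{o}s--R\'enyi graph $G(n,p)$, centered and rescaled, obeys the
semicircle law in probability when $np\to\infty$ and $p$ stays away from
$1$. We give a short proof of their theorem. Like theirs, it starts from
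Wigner's law for the adjacency matrix, but it handles the normalization
with only a dimension count and Chebyshev's inequality for a single degree.
Adding Hoeffding's inequality gives almost sure convergence whenever
$np(1-p)\to\infty$, which removes their assumption $np\ge C\log n$ for
this mode of convergence. The argument also gives an almost sure semicircle
law for Chung--Lu graphs, provided that the mean weight $\bar w$ is $o(n)$
and all but $o(n)$ weights are much larger than $\sqrt{\bar w}$.
\end{abstract}

\section{Introduction}

The adjacency matrix of the Erd\H{o}s--R\'enyi graph $G(n,p)$ has
independent entries above the diagonal, so classical random matrix theory
describes its spectrum. Questions about cuts, expansion and random walks
lead instead to matrices that also involve the degrees \cite{Chung}. For a
graph with adjacency matrix $A$ and diagonal matrix of degrees $D$, the main
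examples are the Laplacian $D-A$ and the normalized Laplacian
\[
 \mathcal L=I-\mathcal M,\qquad \mathcal M=D^{-1/2}AD^{-1/2}.
\]
The entries of $\mathcal M$ are dependent, and in a sparse graph some of the
degrees in their denominators are far below the mean. This paper shows that
neither feature requires a delicate estimate. To find the limiting spectrum,
it is enough to know that few vertices have an atypical degree.

\subsection*{Laplacian random matrices}

In $D-A$, the fluctuations of the degrees have the same order as the bulk
eigenvalues of $A$, and they remain visible in the limit. For fixed
$p\in(0,1)$, for instance, the centered and rescaled spectrum converges to
the free convolution of a semicircle law and a Gaussian law \cite{BDJ,DJ}.
In $\mathcal M$ the degrees act multiplicatively, so only their relative
fluctuations matter.

\subsection*{The normalized Laplacian}

Bordenave, Caputo and Chafa\"i \cite{BCC} proved a semicircle law for dense
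random reversible Markov matrices, using a uniform law of large numbers for
the row sums. For $G(n,p)$ with $p$ bounded away from $1$, Jiang
\cite{Jiang} covered the range $np\gg\log n$. Chen, Chen and Zhu \cite{CCZ}
then obtained convergence in probability for $np\to\infty$, confirming a
prediction of Akara-pipattana and Evnin \cite{AE}, and almost sure
convergence for $np\ge C\log n$ with $C$ large. Theirs is the only earlier
proof for the whole range $np\to\infty$ that we know of.

The proof in \cite{CCZ} compares $\mathcal M$ with a multiple of $A$ through
the Hoffman--Wielandt inequality. To bound the Frobenius norm of the
difference, it conditions on an edge, estimates the inverse square root of
the product of the degrees at its ends, and controls an exceptional event by
a Chernoff bound. Almost sure convergence requires a further analysis of
edge flips, together with Warnke's typical bounded differences inequality.

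We compare eigenvalue counts instead. On vectors supported on the vertices
of typical degree, the substitution $u=(D/np)^{1/2}v$ turns the quadratic
form of $np\,\mathcal M$ into that of $A$, and it almost preserves lengths.
Each remaining vertex costs one dimension, whatever its degree. Thus no
entry of $\mathcal M$ has to be estimated, and isolated vertices need no
separate treatment. For $G(n,p)$, the only result from random matrix theory
that we quote is Wigner's law for $A$, which is also the starting point of
\cite{CCZ}.

The ingredients are classical. Our comparison inequality,
Lemma~\ref{lem:compare}, combines Cauchy interlacing with Ostrowski's
quantitative form of Sylvester's law of inertia \cite{Ostrowski}; we prove
it directly. The substitution $u=D^{1/2}v$ is standard
\cite[Chapter~1]{Chung}, and inertia is used in \cite{ZCLW} to prove
eigenvalue inequalities for normalized Laplacians. Le, Levina and Vershynin
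\cite[Section~7]{LLV} restrict to vertices of typical degree in order to
prove norm bounds, and they split the degrees as we do in
Lemma~\ref{lem:degrees}. Our contribution is the observation that these
tools suffice for the theorems of \cite{CCZ} and for the extensions below.

\subsection*{The Chung--Lu model}

In the Chung--Lu model, vertex $i$ has a weight $w_i$ that approximates its
expected degree. Chung, Lu and Vu \cite{CLV} studied the semicircle law for
the matrix obtained from $\mathcal M$ by replacing degrees with weights. The
law for $\mathcal M$ itself was proved in \cite{CCZ}, in probability, when
the mean weight satisfies $\bar w=o(n)$ and $\min_i w_i\gg\sqrt{\bar w}$.
That paper proposes replacing the condition on the minimum by one on the
lower tail of the weights. Theorem~\ref{thm:CL} does this and gives almost
sure convergence, still assuming $\bar w=o(n)$.

\subsection*{Notation}

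We write $\|v\|$ for the Euclidean norm and $\#S$ for the cardinality of a
set. Limits are taken as $n\to\infty$, and $a_n\gg b_n$ means
$b_n=o(a_n)$. The semicircle law $\musc$ has density
$\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$ and distribution function $\Fsc$.
For $T=\diag(t_1,\dots,t_n)$ with all $t_i\ge0$, the diagonal matrix
$T^{-1/2}$ has entry $t_i^{-1/2}$ where $t_i>0$ and entry $0$ where $t_i=0$.
This is the pseudoinverse convention of \cite{CCZ}. The graphs in a sequence
are defined on one probability space, with arbitrary dependence between
different values of $n$. We often omit the index $n$.

\subsection*{Organization of the paper}

Section~\ref{sec:main} contains the statements and Section~\ref{sec:prelim}
the comparison inequality. The inequality is applied to $G(n,p)$ in
Section~\ref{sec:ER} and to the Chung--Lu model in Section~\ref{sec:CL}.

\section{Main Results}\label{sec:main}

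\subsection{The Erd\H{o}s--R\'enyi graph $G(n,p_n)$}

Let $0<p_n<1$. The adjacency matrix $A_n=(a_{ij})$ of $G(n,p_n)$ is
symmetric with zero diagonal, and the entries $a_{ij}$, $i<j$, are
independent Bernoulli variables of mean $p_n$. Put
\begin{equation}\label{eq:L}
 d_i=\sum_j a_{ij},\qquad D_n=\diag(d_1,\dots,d_n),\qquad
 \mathcal L_n=I-D_n^{-1/2}A_nD_n^{-1/2}.
\end{equation}

\begin{theorem}[Semicircle law in probability]\label{thm:prob}
If $np_n(1-p_n)\to\infty$, then the empirical spectral distribution of
\[
 X_n=\sqrt{\frac{np_n}{1-p_n}}\,(I-\mathcal L_n)
\]
tends weakly to $\musc$ in probability.
\end{theorem}

This contains \cite[Theorem~1]{CCZ}, where $np_n\to\infty$ and
$p_n\le1-\eps_0$ for a fixed $\eps_0>0$ and all large $n$. (The hypothesis
$np_n\to\infty$ appears in the abstract and the proof there, although the
displayed theorem omits it.)

\begin{remark}[Optimality]
The hypothesis is necessary. If it fails, then $np_n$ or $n(1-p_n)$ is
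bounded along a subsequence. In the first case the expected proportion
$(1-p_n)^{n-1}$ of isolated vertices stays away from zero, and each such
vertex gives a zero row of $X_n$. In the second case the expected proportion
$p_n^{n-1}$ of vertices of degree $n-1$ stays away from zero, and
$I-\mathcal L_n$ acts as the scalar $-1/(n-1)$ on the vectors of sum zero
supported on them. In both cases the expected mass of the largest atom of
the spectral distribution does not tend to zero. This rules out convergence
in probability to a continuous law.
\end{remark}

The probability that some vertex is isolated is at most
$n(1-p_n)^{n-1}\le ne^{1-np_n}$. We therefore also recover
\cite[Corollary~1]{CCZ}.

\begin{corollary}
If $np_n(1-p_n)\to\infty$ and $np_n-\log n\to\infty$, then $D_n$ is
invertible with probability $1-o(1)$, so Theorem~\ref{thm:prob} holds with
the ordinary inverse in \eqref{eq:L}.
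\end{corollary}

Almost sure convergence needs no extra hypothesis. In
\cite[Theorem~2]{CCZ} it is proved for $np_n\ge C\log n$ and
$\sup_n p_n<1$.

\begin{theorem}[Almost sure convergence]\label{thm:as}
If $np_n(1-p_n)\to\infty$, then the convergence in Theorem~\ref{thm:prob}
holds almost surely.
\end{theorem}

\subsection{The Chung--Lu Model}

Take positive weights $w_1,\dots,w_n$, which may depend on $n$, and set
\[
 \bar w=\frac1n\sum_i w_i,\qquad p_{ij}=\frac{w_iw_j}{n\bar w}.
\]
As usual, the model requires $\max_i w_i^2\le n\bar w$, so that
$p_{ij}\le1$ for all $i,j$. Each pair $i<j$ is an edge with probability
$p_{ij}$, independently of the other pairs, and there are no loops. Define
$\mathcal L_n$ by \eqref{eq:L}.

\begin{theorem}[Semicircle law under a lower tail condition]\label{thm:CL}
In the Chung--Lu model, suppose that $\bar w=o(n)$ and
\begin{equation}\label{eq:tail}
 \#\{i: w_i\le K\sqrt{\bar w}\}=o(n)\qquad\text{for every fixed }K>0.
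\end{equation}
Then, almost surely, the empirical spectral distribution of
$\sqrt{\bar w}\,(I-\mathcal L_n)$ tends weakly to $\musc$.
\end{theorem}

\begin{remark}[Comparison with \cite{CCZ}]
If $\min_i w_i\gg\sqrt{\bar w}$, the set in \eqref{eq:tail} is empty for
large $n$. Hence Theorem~\ref{thm:CL} contains \cite[Theorem~3]{CCZ}. It
also allows $o(n)$ of the weights to be arbitrarily small. We do not claim
that \eqref{eq:tail} is necessary.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

Let $M$ be a real symmetric $n\times n$ matrix. Its empirical spectral
distribution gives mass $1/n$ to each eigenvalue, counted with multiplicity.
The corresponding distribution function $F_M$ satisfies
\begin{equation}\label{eq:minmax}
 nF_M(x)=\max\bigl\{\dim U:\ v^\top Mv\le x\|v\|^2
 \text{ for all }v\in U\bigr\},
\end{equation}
where $U$ ranges over the subspaces of $\R^n$. Indeed, the eigenvectors with
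eigenvalue at most $x$ span an admissible subspace, and every subspace of
larger dimension meets the span of the other eigenvectors nontrivially.

\begin{definition}[Kolmogorov distance to the semicircle law]
We set
\[
 \Delta(M)=\sup_{x\in\R}|F_M(x)-\Fsc(x)|=\sup_{|x|\le2}|F_M(x)-\Fsc(x)|.
\]
\end{definition}

The two suprema agree because $F_M$ is nondecreasing with values in $[0,1]$,
while $\Fsc(-2)=0$ and $\Fsc(2)=1$. Since $\Fsc$ is continuous, the
empirical spectral distributions of a sequence $M_n$ tend weakly to $\musc$
if and only if $\Delta(M_n)\to0$.

The following inequality is deterministic, so it applies however $T$ depends
on $H$.

\begin{lemma}[Comparison]\label{lem:compare}
Let $H$ be a real symmetric $n\times n$ matrix, let
$T=\diag(t_1,\dots,t_n)$ with all $t_i\ge0$, and put $X=T^{-1/2}HT^{-1/2}$.
For $0<\eps<1$ let $b=\frac1n\#\{i:|t_i-1|>\eps\}$. Then, for all $x\in\R$,
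\begin{equation}\label{eq:sandwich}
 F_H(x-\eps|x|)-b\ \le\ F_X(x)\ \le\ F_H(x+\eps|x|)+b.
\end{equation}
In particular,
\begin{equation}\label{eq:compare}
 \Delta(X)\le\Delta(H)+\eps+b.
\end{equation}
\end{lemma}

\begin{proof}
Let $V$ be the space of vectors that vanish at the $nb$ indices with
$|t_i-1|>\eps$. The other $t_i$ are positive, so $v\mapsto u=T^{1/2}v$ is a
linear bijection of $V$, with inverse $T^{-1/2}$. For $v\in V$ we have
$u^\top Xu=v^\top Hv$ and $\bigl|\|u\|^2-\|v\|^2\bigr|\le\eps\|v\|^2$.
Therefore
\[
 v^\top Hv\le(x-\eps|x|)\|v\|^2
 \ \Longrightarrow\ u^\top Xu\le x\|u\|^2
 \ \Longrightarrow\ v^\top Hv\le(x+\eps|x|)\|v\|^2 .
\]
For either implication, take a largest subspace of $\R^n$ on which its
premise holds. Intersecting with $V$ loses at most $nb$ dimensions, and the
bijection (or its inverse) carries the intersection to a subspace on which
the conclusion holds. By \eqref{eq:minmax}, this proves \eqref{eq:sandwich}.

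The semicircle density is at most $1/\pi$, so
$|\Fsc(x\pm\eps|x|)-\Fsc(x)|\le\eps$ for $|x|\le2$. Thus
\eqref{eq:sandwich} implies \eqref{eq:compare}.
\end{proof}

\section{Proof of Theorems~\ref{thm:prob} and \ref{thm:as}}\label{sec:ER}

We apply Lemma~\ref{lem:compare} to
\begin{equation}\label{eq:HT}
 H_n=\frac{A_n}{\sqrt{np(1-p)}},\qquad T_n=\frac{D_n}{np},
 \qquad\text{for which}\quad T_n^{-1/2}H_nT_n^{-1/2}=X_n .
\end{equation}
The term $\Delta(H_n)$ does not involve the degrees. It is covered by
Wigner's law in the following form.

\begin{lemma}[{Ding and Jiang \cite[Corollary~1.2]{DJ}}]\label{lem:wigner}
If $np_n(1-p_n)\to\infty$, then almost surely the empirical spectral
distribution of $A_n/\sqrt{np_n(1-p_n)}$ tends weakly to $\musc$.
\end{lemma}

It remains to bound the proportion $b$ of atypical degrees. For
Theorem~\ref{thm:prob} its expectation is enough. The next lemma is needed
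only for Theorems~\ref{thm:as} and \ref{thm:CL}.

\begin{lemma}[Most degrees are typical]\label{lem:degrees}
For each $n$, consider a random simple graph on $\{1,\dots,n\}$ with
independent edges and degrees $d_i$. Let $w_i>0$ be deterministic numbers
with $w_i-1\le\E d_i\le w_i$, and suppose that $\#\{i:w_i\le K\}=o(n)$ for
every fixed $K$. Then, for every $\eps>0$,
\[
 \frac1n\#\{i:|d_i-w_i|>\eps w_i\}\longrightarrow0
 \qquad\text{almost surely.}
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:prob}}

Each degree is binomial with parameters $n-1$ and $p$, so
\[
 \E(d_i-np)^2=(n-1)p(1-p)+p^2\le np .
\]
Chebyshev's inequality gives $\E b\le1/(\eps^2np)$. For large $n$ we have
$np>1$, and \eqref{eq:compare} with $\eps=(np)^{-1/3}$ yields
\[
 \E\Delta(X_n)\le\E\Delta(H_n)+2(np)^{-1/3}.
\]
The right side tends to zero by Lemma~\ref{lem:wigner} and bounded
convergence. Hence $\Delta(X_n)\to0$ in probability. \qed

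\subsection{Proof of Lemma~\ref{lem:degrees}}

Write $d_i=d_i^-+d_i^+$, where $d_i^-=\sum_{j<i}a_{ij}$ and
$d_i^+=\sum_{j>i}a_{ij}$. Fix an integer $K\ge3/\eps$, and let $Y_i^\pm$ be
the indicator that $w_i>K$ and $|d_i^\pm-\E d_i^\pm|>\eps w_i/3$. When
$w_i>K$, we have $|\E d_i-w_i|\le1\le\eps w_i/3$. The triangle inequality
therefore gives
\begin{equation}\label{eq:count}
 \#\{i:|d_i-w_i|>\eps w_i\}
 \le\#\{i:w_i\le K\}+\sum_iY_i^-+\sum_iY_i^+ .
\end{equation}
Since $\operatorname{Var}d_i^\pm\le\E d_i^\pm\le w_i$, Chebyshev's
inequality shows that $\E Y_i^\pm\le9/(\eps^2K)$. For a fixed sign, the
variables $Y_1^\pm,\dots,Y_n^\pm$ depend on disjoint sets of edges, so they
are independent. By Hoeffding's inequality \cite{Hoeffding}, their average
exceeds its mean by $s>0$ or more with probability at most $e^{-2ns^2}$.
This is summable for $s=n^{-1/4}$. By the Borel--Cantelli lemma and
\eqref{eq:count}, almost surely
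\[
 \limsup_{n\to\infty}\frac1n\#\{i:|d_i-w_i|>\eps w_i\}
 \le\frac{18}{\eps^2K}.
\]
Now let $K\to\infty$ through the integers. \qed

\subsection{Proof of Theorem~\ref{thm:as}}

Fix $0<\eps<1$ and apply \eqref{eq:compare} to \eqref{eq:HT}. Almost surely,
$\Delta(H_n)\to0$ by Lemma~\ref{lem:wigner}, and $b\to0$ by
Lemma~\ref{lem:degrees} with $w_i=np$. Hence
$\limsup_n\Delta(X_n)\le\eps$ almost surely. Taking $\eps=1/2,1/3,\dots$
finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:CL}}\label{sec:CL}

In place of Lemma~\ref{lem:wigner} we use Wigner's law for independent
entries with unequal variances. It is due to G\"otze, Naumov and Tikhomirov
\cite{GNT}. For the almost sure form stated here, see
\cite[Theorem~1.4 and Lemma~1.3]{Chin}.

\begin{lemma}[Wigner's law under the Lindeberg condition]\label{lem:GNT}
Let $Z_n=(z_{ij})$ be real symmetric $n\times n$ matrices whose entries
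$z_{ij}$, $i\le j$, are independent and have mean zero. Suppose that the
sums $s_i=\sum_j\E z_{ij}^2$ are bounded uniformly in $i$ and $n$, and that
for every $\eta>0$
\[
 \frac1n\sum_i|s_i-1|\to0,\qquad
 \frac1n\sum_{i,j}\E\bigl[z_{ij}^2\mathbf 1\{|z_{ij}|>\eta\}\bigr]\to0 .
\]
Then $\Delta(Z_n)\to0$ almost surely.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:CL}]
Let $W=\diag(w_1,\dots,w_n)$ and put
\[
 H_n=\sqrt{\bar w}\,W^{-1/2}A_nW^{-1/2},\qquad T_n=W^{-1}D_n .
\]
Then $T_n^{-1/2}H_nT_n^{-1/2}=\sqrt{\bar w}\,(I-\mathcal L_n)$. As in the
proof of Theorem~\ref{thm:as}, it suffices to check that
Lemma~\ref{lem:degrees} applies and that $\Delta(H_n)\to0$ almost surely.

\smallskip\noindent\emph{The degrees.}
We have $\E d_i=w_i-p_{ii}\in[w_i-1,w_i]$. At least half of the weights are
at most $2\bar w$. If $\bar w\le1$, these weights are at most
$2\sqrt{\bar w}$, so \eqref{eq:tail} forces $\bar w>1$ for large $n$. It
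then follows from \eqref{eq:tail} that $\#\{i:w_i\le K\}=o(n)$ for every
$K$, as required.

\smallskip\noindent\emph{The centered matrix.}
The matrix $Z_n=H_n-\E H_n$ has zero diagonal, and for $i\ne j$
\[
 z_{ij}=\sqrt{\frac{\bar w}{w_iw_j}}\,(a_{ij}-p_{ij}),\qquad
 \E z_{ij}^2=\frac{1-p_{ij}}n .
\]
Thus $s_i=1-(1+\E d_i)/n\le1$ and
$\frac1n\sum_i|s_i-1|\le(1+\bar w)/n\to0$. If $w_i$ and $w_j$ both exceed
$\sqrt{\bar w}/\eta$, then $|z_{ij}|\le\eta$. By \eqref{eq:tail} there are
$o(n^2)$ other pairs, and each has $\E z_{ij}^2\le1/n$. The Lindeberg
condition follows, and Lemma~\ref{lem:GNT} gives $\Delta(Z_n)\to0$ almost
surely.

\smallskip\noindent\emph{The mean.}
Define $r\in\R^n$ by $r_i=(p_{ii}/n)^{1/4}$. Since
$p_{ij}^2=p_{ii}p_{jj}$, the off-diagonal entries of $\E H_n$ are
$\sqrt{p_{ij}/n}=r_ir_j$. Hence
\[
 H_n-Z_n=rr^\top-\diag(r_1^2,\dots,r_n^2),\qquad r_i^2\le n^{-1/2}.
\]
On the hyperplane $r^\top v=0$, the quadratic forms of $H_n$ and $Z_n$
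differ by at most $n^{-1/2}\|v\|^2$. Intersecting the subspaces in
\eqref{eq:minmax} with this hyperplane gives
\[
 F_{Z_n}(x-n^{-1/2})-\frac1n\le F_{H_n}(x)\le F_{Z_n}(x+n^{-1/2})+\frac1n .
\]
Therefore $\Delta(H_n)\le\Delta(Z_n)+n^{-1/2}+n^{-1}\to0$ almost surely.
\end{proof}

\end{document}
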